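\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cB}{\overline{\mathcal{B}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Practical Stability of Extremum Seeking Follows from\\ a Moving Average and Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-free extremum seeking controller (ESC) uses a small, fast dither to imitate a model-based ESC, which has access to the derivatives of the cost. McNamee, Nili Ahmadabadi, and Krsti\'c proved that if the model-based ESC is continuous and globally asymptotically stable, then the average system and the model-free ESC are semiglobally practically asymptotically stable. Their proof combines a converse Lyapunov theorem, a general averaging theorem, and an induction over time intervals. We prove the same theorem, under the same hypotheses, with none of the three. One inequality shows that the moving average of a model-free trajectory solves the model-based equation up to a small error. The Arzel\`a--Ascoli theorem then shows that such approximate solutions stay near exact ones for all time. Stability, boundedness, and attractivity of both systems follow together.
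\end{abstract}

\section{Introduction}
\label{sec:intro}

Extremum seeking control (ESC) minimizes a cost function $J$ in continuous time. A model-free ESC measures only values of $J$, and it estimates derivatives by probing with a dither of amplitude $a$ and rate $\omega$. Averaging out the dither gives the average system. Letting $a\to0$ then gives the model-based ESC, in which the estimates have become true derivatives.

Local stability of a model-free ESC was proved in \cite{kw} and semiglobal practical stability in \cite{tnm}. McNamee, Nili Ahmadabadi, and Krsti\'c \cite[Th~1]{mnk} gave a general criterion. If the model-based ESC is globally asymptotically stable (GAS), then the average system is semiglobally practically asymptotically stable (sGPAS) and the model-free ESC is semiglobally practically uniformly asymptotically stable (sGPUAS). The dither need not be periodic. The model-based vector field need only be continuous, so its solutions may be nonunique.

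The proof in \cite{mnk} has three stages. Kurzweil's converse theorem \cite{kurzweil} supplies a Lyapunov function, whose level sets show that the average system is sGPAS. General averaging theory \cite[Ch~4]{svm} compares model-free and average trajectories on a finite interval. An induction with nested radii extends the resulting bounds to all time. The second proof in \cite[App~B]{mnk} is phrased with comparison functions and depends on the same three tools.

\emph{Relation to prior work:} These are the only proofs we know of the theorem as stated. The standard route to results of this kind also joins a uniform stability estimate for the limit system to finite-time closeness of trajectories, or else uses a Lyapunov function; see Teel, Peuteman, and Aeyels \cite{tpa}, Moreau and Aeyels \cite{ma}, and Teel, Moreau, and Ne\v{s}i\'c \cite{tmn}. Recent work on nonsmooth ESC \cite{aes,williams} follows this route. The closest alternative to our proof is the perturbation theory of hybrid systems \cite{gst,pt}, which allows nonunique solutions and can dispense with converse Lyapunov theorems. Written out, it consists of a compactness theorem for perturbed solutions, a proof that GAS is uniform, a finite-time averaging theorem, and an iteration over time intervals. We keep only the compactness step. One inequality takes the place of the averaging theorem, and one last-crossing argument takes the place of both the uniformity proof and the iteration.

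The individual devices are not new. Averages over a sliding window appear in Eckhaus's local averaging \cite[Ch~4]{svm} and in the time-delay approach of Fridman and Zhang \cite{fz}, which Zhu and Fridman \cite{zf} applied to ESC. Compactness arguments in averaging go back to Krasnosel'skii and Krein \cite{kk}. Lemma~\ref{lem:compact} is a sequential form of the classical principle that asymptotic stability survives small persistent disturbances. Its first step is Kamke's convergence argument \cite[Ch~II]{hartman}. Its second step is the excursion argument of Kushner and Clark \cite{kc}, which is also close to Artstein's use of limiting equations \cite{artstein}. Both steps are proved here in full.

\emph{Main Contribution:} We combine these devices into a short proof of \cite[Th~1]{mnk} whose only outside ingredients are the Arzel\`a--Ascoli and Picard--Lindel\"of theorems. The proof compares the model-free ESC directly with the model-based ESC, so one tolerance absorbs both small parameters and the average system needs no separate analysis. It also yields a conclusion not stated in \cite{mnk}: each model-free trajectory stays close, for all time, to some model-based trajectory.

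\emph{Notation:} The norm $\norm{\cdot}$ is Euclidean. The open and closed balls of radius $\rho$ about the origin are $\B_\rho$ and $\cB_\rho$. For a curve on $[0,\infty)$ we write $\norm{x}_\infty=\sup_{t\ge0}\norm{x(t)}$. Compact convergence means uniform convergence on every compact subset.

\section{Extremum Seekers}
\label{sec:esc}

We use the abstraction of \cite{mnk}. The state lies in $\R^m$ and collects the parameter estimate and any auxiliary variables, with the desired equilibrium moved to the origin. The model-free ESC, the average system, and the model-based ESC are, respectively,
\begin{align}
\dot x&=f(\omega t,x,a), \label{eq:mf}\\
\dot x&=\bar f(x,a):=\lim_{T\to\infty}\frac1T\int_0^T f(\tau,x,a)\,d\tau, \label{eq:av}\\
\dot z&=h(z):=\lim_{a\to0^+}\bar f(z,a). \label{eq:mb}
\end{align}

\begin{asmp}[{\cite[Assumption~1]{mnk}}]
\label{asmp}
For some $\bar a>0$, these systems have the following properties.
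\begin{enumerate}
\item[(A1)] \emph{Regularity:} The map $f$ is continuous on $\R\times\R^m\times(0,\bar a]$. For each $a\in(0,\bar a]$ and compact $\D\subset\R^m$, there are constants $L,M$ such that, for every $\tau$, the map $f(\tau,\cdot,a)$ is $L$-Lipschitz and bounded in norm by $M$ on $\D$.
\item[(A2)] \emph{Strong average:} For each such $a$ and $\D$, there are $\kappa>0$ and a function $\sigma$ decreasing to zero such that
\[
\Bigl\lVert\frac1T\int_{\tau_0}^{\tau_0+T}f(\tau,x,a)\,d\tau-\bar f(x,a)\Bigr\rVert\le\kappa\,\sigma(T)
\qquad\text{for all }\tau_0\in\R,\ x\in\D,\ T>0.
\]
\item[(A3)] \emph{Compact convergence:} As $a\to0^+$, the field $\bar f(\cdot,a)$ converges compactly to $h$.
\item[(A4)] \emph{Stability of the limit:} We have $h(0)=0$. Every maximal solution of \eqref{eq:mb} is defined on $[0,\infty)$ and tends to $0$. For each $\eta>0$ there is $\delta\in(0,\eta)$ such that every solution starting in $\cB_\delta$ stays in $\B_\eta$.
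\end{enumerate}
\end{asmp}

The average $\bar f(\cdot,a)$ inherits the constants $L$ and $M$. Hence \eqref{eq:mf} and \eqref{eq:av} have unique solutions, and $h$ is continuous by (A3). The stability notions in the theorem are recalled in Appendix~\ref{app:defs}.

\begin{thm}[{\cite[Th~1]{mnk}}]
\label{thm:main}
Under Assumption~\ref{asmp},
\begin{enumerate}
\item the origin is sGPAS for the average system \eqref{eq:av} with respect to $a$, and
\item the origin is sGPUAS for the model-free ESC \eqref{eq:mf} with respect to $(a,\omega^{-1})$.
\end{enumerate}
In particular, for any initial and ultimate radii, the parameters can be chosen so that the trajectories of \eqref{eq:mf} from the initial ball are forward complete and remain in one compact set.
\end{thm}

\begin{rem}
Condition (A4) spells out the weakest reading of GAS for nonunique solutions. It assumes no common bound and no common convergence time for the solutions starting in a large ball. Both come out of the proof.
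\end{rem}

\section{Motivating Example}
\label{sec:example}

The following example shows the two obstacles to a direct comparison of \eqref{eq:mf} with \eqref{eq:mb}. It is not used in the proof. Consider the gradient-based ESC on $\R^2$ given by
\[
f(\tau,x,a)=-\frac4a\,s(\tau)\,J\bigl(x+as(\tau)\bigr),\qquad
s(\tau)=\frac1{\sqrt2}\bigl(\sin\tau,\ \sin(\sqrt2\,\tau)\bigr),
\]
with the continuously differentiable cost
\[
J(x)=\tfrac12\bigl(x_1-|x_2|^{3/2}\bigr)^2+\tfrac12x_2^2 .
\]
The mean of $s$ is zero and the mean of $ss^\top$ is $I/4$, so $h=-\nabla J$. The cost is positive definite and radially unbounded, and its only critical point is the origin. Thus the model-based ESC is GAS.

The first obstacle is nonuniqueness. One model-based solution from $(1,0)$ is $(e^{-t},0)$. Two others begin as $(v,\pm u^2)$, where
\[
\dot v=u^3-v,\qquad \dot u=\tfrac34(v-u^3)-\tfrac12u,\qquad v(0)=1,\quad u(0)=0 .
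\]
No trajectory can follow all three arbitrarily closely. However, every model-based solution converges to the origin, so it is enough to follow some solution. This is the kind of conclusion that compactness provides.

The second obstacle is that $f$ has size $1/a$. The model-free trajectories therefore have no common Lipschitz constant with which to apply the Arzel\`a--Ascoli theorem. We pass instead to their moving averages, over a window that is short for the state and long for the dither.

\section{Proof of Main Results}
\label{sec:proof}

A statement holds \emph{for small parameters} if there is $a^*>0$ such that, for each $a\in(0,a^*)$, it holds for all $\omega$ above some $\omega^*(a)$. These thresholds may not depend on the initial time $t_0$ or on the trajectory. From now on $t\ge0$ denotes the time elapsed since $t_0$, so the dither phase in \eqref{eq:mf} is $\tau_0+\omega t$ with $\tau_0=\omega t_0$.

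For each integer $k\ge1$, let $\Y_k$ be the set of $\mathcal C^1$ curves $y:[0,\infty)\to\R^m$ such that
\begin{equation}
\label{eq:approx}
\norm{\dot y(t)-h(y(t))}\le 1/k\qquad\text{whenever }\norm{y(t)}\le k .
\end{equation}
We call these curves approximate solutions. If $y\in\Y_k$ and $p\ge0$, then $y(p+\cdot)\in\Y_k$.

\subsection{The Moving Average is an Approximate Solution}

Let $\pi$ be the nearest-point projection onto $\cB_k$, which is $1$-Lipschitz. The \emph{$k$-truncations} of \eqref{eq:mf} and \eqref{eq:av} are
\[
\dot x=f(\tau_0+\omega t,\pi(x),a)\qquad\text{and}\qquad \dot x=\bar f(\pi(x),a).
\]
Their right-hand sides are bounded and globally Lipschitz in $x$, so their solutions exist on $[0,\infty)$.

\begin{lem}
\label{lem:average}
Fix $k$. For small parameters, every solution $x$ of either $k$-truncation satisfies $\norm{x-y}_\infty\le1/k$ for some $y\in\Y_k$.
\end{lem}

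\begin{proof}
By (A3), choose $a^*\le\bar a$ so that $\norm{\bar f(\cdot,a)-h}\le1/(2k)$ on $\cB_k$ for all $a<a^*$. For the average system, $y=x$ then works.

For the model-free ESC, fix $a<a^*$ and take $L,M,\kappa,\sigma$ from (A1) and (A2) with $\D=\cB_k$. Put $\ell=\omega^{-1/2}$ and
\[
y(t)=\frac1\ell\int_t^{t+\ell}x(t')\,dt' .
\]
Since $\norm{\dot x}\le M$, we have $\norm{x(t')-y(t)}\le M\ell$ for all $t'\in[t,t+\ell]$. In particular, $\norm{x-y}_\infty\le M\ell$. Moreover,
\[
\dot y(t)=\frac{x(t+\ell)-x(t)}{\ell}=\frac1\ell\int_t^{t+\ell}f\bigl(\tau_0+\omega t',\pi(x(t')),a\bigr)\,dt' .
\]
Suppose $\norm{y(t)}\le k$, so that $y(t)=\pi(y(t))$. Replacing $\pi(x(t'))$ by the fixed point $y(t)$ changes the integrand by at most $LM\ell$. The result is the mean of $f(\cdot,y(t),a)$ over a phase interval of length $\omega\ell$. By (A2) and the choice of $a^*$,
\begin{equation}
\label{eq:key}
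\norm{\dot y(t)-h(y(t))}\le LM\ell+\kappa\,\sigma(\omega\ell)+\frac1{2k}.
\end{equation}
As $\omega\to\infty$, we have $\ell\to0$ and $\omega\ell\to\infty$. Hence both $M\ell$ and the right-hand side of \eqref{eq:key} are at most $1/k$ once $\omega$ exceeds a threshold that is independent of $\tau_0$ and $x$.
\end{proof}

\subsection{Approximate Solutions Converge Uniformly for All Time}

\begin{lem}
\label{lem:compact}
Let $y_k\in\Y_k$ be given for infinitely many $k$, with $\norm{y_k(0)}\le c$ for some constant $c$. Then there is a solution $z$ of \eqref{eq:mb} such that $\norm{y_k-z}_\infty\to0$ along a subsequence.
\end{lem}

\begin{proof}
\emph{Step 1: a subsequence converges compactly on $[0,\infty)$ to a solution.}
For each integer $N>c$, let $y_k^N$ be the curve $y_k$ held constant from the first time, if any, at which its norm equals $N$. For $k\ge N$ these curves lie in $\cB_N$, and by \eqref{eq:approx} they share the Lipschitz constant $1+\max_{\cB_N}\norm h$. The Arzel\`a--Ascoli theorem and a diagonal argument give one subsequence along which, for every $N$, the curves $y_k^N$ converge compactly to some $z^N$. Let $t_N\in(0,\infty]$ be the first time at which $\norm{z^N}=N$, with $t_N=\infty$ if there is none.

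If $S<t_N$, then for large $k$ the curve $y_k^N$ stays in $\B_N$ on $[0,S]$. On this interval it therefore equals $y_k$, and \eqref{eq:approx} gives
\[
\Bigl\lVert y_k(t)-y_k(0)-\int_0^t h(y_k(t'))\,dt'\Bigr\rVert\le\frac Sk .
\]
Thus $y_k$ converges compactly on $[0,\sup_N t_N)$ to a solution $z$ of \eqref{eq:mb}, and $z=z^N$ on $[0,t_N)$. This solution is bounded: either it extends continuously to a finite right endpoint, or it is maximal and tends to $0$ by (A4). For $N>\sup\norm z$, a finite $t_N$ would give $N=\norm{z^N(t_N)}\le\sup\norm z$ by continuity. Hence $t_N=\infty$ for such $N$, which completes Step~1.

\emph{Step 2: the convergence is uniform.}
Fix $\eta>0$, take $\delta$ from (A4), and choose $S$ with $z(S)\in\B_\delta$. Then $z$ stays in $\B_\eta$ on $[S,\infty)$. It suffices to show that $y_k$ does the same for all large $k$ in the subsequence. Indeed, uniform convergence on $[0,S]$ then gives $\limsup_k\norm{y_k-z}_\infty\le2\eta$, and $\eta$ is arbitrary.

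Suppose not. For infinitely many $k$ we then have $y_k(S)\in\B_\delta$ and $\norm{y_k(q_k)}=\eta$ at some time $q_k>S$. Let $p_k$ be the last time before $q_k$ at which $\norm{y_k}=\delta$, and put $w_k=y_k(p_k+\cdot)\in\Y_k$. By construction,
\begin{equation}
\label{eq:excursion}
w_k\text{ leaves }\B_\eta\text{ without first entering }\B_\delta .
\end{equation}
By Step~1, a subsequence of $w_k$ converges compactly to a solution $w$ with $\norm{w(0)}=\delta$. By (A4), $w$ stays in $\B_\eta$, and $w(S')\in\B_\delta$ for some $S'$. Both balls are open. So for large $k$ in that subsequence, $w_k([0,S'])\subset\B_\eta$ and $w_k(S')\in\B_\delta$. This contradicts \eqref{eq:excursion}.
\end{proof}

\subsection{The Average System is sGPAS and the Model-Free ESC is sGPUAS}

\begin{prop}
\label{prop:main}
For all $c,\Delta>0$ there is an integer $k$ with the following property. For small parameters, every maximal solution $x$ of \eqref{eq:mf}, \eqref{eq:av}, or \eqref{eq:mb} with $\norm{x(0)}\le c$ is defined on $[0,\infty)$ and satisfies
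\begin{enumerate}
\item[(i)] $\norm{x}_\infty<k$;
\item[(ii)] $\norm{x(t)}<\Delta$ for all $t\ge k$;
\item[(iii)] $\norm{x-z}_\infty<\Delta$ for some solution $z$ of \eqref{eq:mb} with $\norm{z(0)}\le c$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\mathcal X_k$ be the set of curves $x$ with $\norm{x(0)}\le c$ and $\norm{x-y}_\infty\le1/k$ for some $y\in\Y_k$. We claim that, for some $k$, all members of $\mathcal X_k$ satisfy (i)--(iii). Otherwise, pick a counterexample $x_k\in\mathcal X_k$ for each $k$. By Lemma~\ref{lem:compact}, a subsequence of $x_k$ converges uniformly on $[0,\infty)$ to a solution $z$ of \eqref{eq:mb}. This solution starts in $\cB_c$, is bounded, and tends to $0$. Hence $x_k$ satisfies (i)--(iii) for large $k$ in the subsequence, a contradiction.

Fix such a $k$. Solutions of \eqref{eq:mb} from $\cB_c$ belong to $\mathcal X_k$. By Lemma~\ref{lem:average}, so do the solutions of both $k$-truncations from $\cB_c$, for small parameters. By (i) these never leave $\B_k$, where $\pi$ is the identity. By uniqueness, they are the solutions of \eqref{eq:mf} and \eqref{eq:av}.
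\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Proposition~\ref{prop:main} to \eqref{eq:mf} and \eqref{eq:av} at once.

\emph{Practical stability.} Given $c_2$, let $c_1$ be the $\delta$ of (A4) for $\eta=c_2/2$. Take $c=c_1$ and $\Delta=c_2/2$. Then (iii) gives $\norm{x(t)}<c_2$ for all $t\ge0$.

\emph{Practical boundedness.} Given $c_1$, take $c=c_1$ and $\Delta=1$. Then (i) is the required bound, with $c_2=k$.

\emph{Semiglobal practical uniform attractivity.} Given $c_1$ and $c_2$, take $c=c_1$ and $\Delta=c_2$. Then (ii) is the required bound, with $T=k$. The same trajectories are forward complete and remain in $\cB_k$ by (i).
\end{proof}

\begin{rem}
The integer $k$ depends only on $h$, $c$, and $\Delta$. The radii and the convergence time are therefore common to all dither designs with the same model-based ESC. The design enters only through the thresholds of Lemma~\ref{lem:average}. Since $k$ is found by contradiction, the proof gives no numerical thresholds. When a Lyapunov function is known explicitly, the method of \cite{mnk} has the advantage of producing a computable $a^*$.
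\end{rem}

\section{Conclusions}

The theorem of \cite{mnk} reduces to two independent facts. Conditions (A1)--(A3) make the moving average of a model-free trajectory an approximate solution of the model-based ESC. Condition (A4) keeps approximate solutions near exact ones for all time. Both facts have short direct proofs, and neither requires the model-based solutions to be unique.

\appendix

\section{Practical Stability Definitions}
\label{app:defs}

These are the definitions of \cite[App~A]{mnk} for the parameter vector $(a,\omega^{-1})$, written with the conventions of Section~\ref{sec:proof}. The thresholds may depend on the radii. For the average system $\omega$ is absent, and the word ``uniformly'' is dropped.

\begin{defn}
\label{def:eps}
The origin is sGPUAS if it has the following three properties.
\begin{enumerate}
\item \emph{Practical stability:} for every $c_2>0$ there is $c_1>0$ such that, for small parameters, $\norm{x(0)}<c_1$ implies $\norm{x(t)}<c_2$ for all $t\ge0$.
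\item \emph{Practical boundedness:} for every $c_1>0$ there is $c_2>0$ such that, for small parameters, the same implication holds.
\item \emph{Semiglobal practical uniform attractivity:} for all $c_1,c_2>0$ there is $T\ge0$ such that, for small parameters, $\norm{x(0)}<c_1$ implies $\norm{x(t)}<c_2$ for all $t\ge T$.
\end{enumerate}
\end{defn}

A second formulation, taken in \cite{mnk} from \cite{tnm}, uses the class $\mathcal{KL}$. It consists of the continuous functions $\beta(r,t)$ on $[0,\infty)^2$ that vanish at $r=0$, increase strictly in $r$, and decrease to zero in $t$.

\begin{defn}
\label{def:kl}
The origin is sGPUAS if there is $\beta\in\mathcal{KL}$ such that, for all $c_1,c_2>0$ and for small parameters, $\norm{x(0)}\le c_1$ implies $\norm{x(t)}\le\beta(\norm{x(0)},t)+c_2$ for all $t\ge0$.
\end{defn}

\section{Comparison Function Form of Theorem~\ref{thm:main}}
\label{app:kl}

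Section~\ref{sec:proof} verifies Definition~\ref{def:eps}. We now verify Definition~\ref{def:kl} as well, without appealing to the equivalence of the two. Any $\beta\in\mathcal{KL}$ satisfying
\begin{equation}
\label{eq:envelope}
\norm{z(t)}\le\beta(\norm{z(0)},t)\qquad\text{for all solutions $z$ of \eqref{eq:mb} and all }t\ge0
\end{equation}
will serve. The argument in \cite[App~B]{mnk} needs $\beta$ to come from a Lyapunov function. For one small parameter and a locally Lipschitz limit, the fact that any such $\beta$ serves appears in \cite[Prop~2]{williams}.

\begin{proof}
Let $\beta$ satisfy \eqref{eq:envelope}, and let $c_1,c_2>0$. On $[0,c_1]\times[0,\infty)$, the function $\beta$ is continuous and tends to zero uniformly as $t\to\infty$, so it is uniformly continuous. Choose $\Delta\in(0,c_2/2]$ such that $|\beta(r,t)-\beta(r',t)|\le c_2/2$ on this set whenever $|r-r'|<\Delta$. For small parameters, Proposition~\ref{prop:main}(iii) with $c=c_1$ gives
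\[
\norm{x(t)}\le\beta(\norm{z(0)},t)+\Delta\le\beta(\norm{x(0)},t)+c_2 .
\]

It remains to construct one such $\beta$, which we do by the usual smoothing. For $r\ge0$ and $t\in\R$, let
\[
b(r,t)=\sup\bigl\{\norm{z(t')}:\ z\text{ solves \eqref{eq:mb}},\ \norm{z(0)}\le r,\ t'\ge\max(t,0)\bigr\}.
\]
This function is nondecreasing in $r$ and nonincreasing in $t$. By Proposition~\ref{prop:main}(i) and (ii), it is finite and tends to $0$ as $t\to\infty$. By (A4), $b(r,0)\to0$ as $r\to0$. Set $\beta(0,t)=0$ and
\[
\beta(r,t)=re^{-t}+\frac1r\int_r^{2r}\!\int_{t-1}^{t}b(u,v)\,dv\,du\qquad(r>0).
\]
The second term is continuous for $r>0$. The substitution $u=\lambda r$, $v=t-\mu$ shows that it has the monotonicity of $b$, and it lies between $b(r,t)$ and $b(2r,t-1)$. The upper bound gives continuity at $r=0$ and decay in $t$, so $\beta\in\mathcal{KL}$. The lower bound gives \eqref{eq:envelope}.
\end{proof}

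\end{document}
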